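# Capacity limits for sign-constrained synapses with arbitrary signals and private Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear perceptron with excitatory and inhibitory synapses stores 0.5 associations per synapse when its inputs are Gaussian and independent across neurons. I ask how far correlations can raise this value. Each input is taken to be an arbitrary signal plus private Gaussian noise, with mean signal-to-noise ratio at most $\rho$. I prove that no signal, whatever its spatio-temporal structure, gives a capacity above $1-H(\sqrt\rho)$, where $H$ is the Gaussian tail function. An explicit code, made of balanced groups of neurons, matches the deficit $H(\sqrt\rho)$ within a factor of 3 for large $\rho$. For small $\rho$ the optimal capacity is $1/2+\rho/2\pi+O(\rho^2)$. Gaussian inputs whose covariance factorizes into a spatial and a temporal part do much worse at large $\rho$: their smallest deficit is asymptotic to $2\log\rho/\rho$. For white noise and white Gaussian targets, at loads above the bound, the least-squares solution has an expected fraction of silent synapses of at least $H(\sqrt\rho)-o(1)$.

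## Introduction

Dale's law fixes the sign of each synapse, and this has a cost in storage. In perceptron models it also forces a finite fraction of the optimal weights to vanish, which has been proposed as an explanation for silent synapses in the cerebellum [1, 2]. Ingrosso [3] studied a linear perceptron with excitatory (E) and inhibitory (I) weights by the replica method. He found a capacity of 0.5, against 1 for unconstrained weights, for any E/I ratio and any temporal covariance. He left general spatio-temporal correlations for future work.

Both input ensembles of [3] are invariant under reversing the fluctuations of a single neuron. For inputs in general position, this symmetry alone gives the value 0.5, by the counting theorem of Wendel and Cover [4–6]. Wagner and Welzl [7] showed that asymmetry cannot help if the signed inputs are independent with a common density.

Other known results rely on a specific form of the correlations. For Gaussian patterns with a common spatial covariance, the threshold is the statistical dimension of a cone [8]. A bound of Amelunxen, Lotz and Walvin [9] then limits the capacity to $1-1/2\kappa$, where $\kappa$ is the condition number of the covariance. Replica formulas for the dual classification problem with correlated patterns appear in [10, 11]. None of these results bounds the capacity over all spatio-temporal structures.

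Some restriction is needed, since noiseless inputs placed at the vertices of a simplex reach capacity 1. In this work I assume only that each neuron has some Gaussian variability of its own, as in smoothed analysis [12]. The rest of its activity may be designed with full knowledge of the cell types and of the target. I determine the best capacity to first order at low signal-to-noise ratio, and its distance from 1 up to a constant factor at high signal-to-noise ratio.

The first section gives the upper bound, a construction that nearly attains it, a comparison with factorized covariances, and a consequence for silent synapses. A discussion follows, and all proofs are in Methods.

## Results

### Arbitrary signals with private noise

A perceptron receives $M$ patterns from $N$ neurons,

$$x_{i\mu}=\bar x_i+\sigma_i\,(z_{i\mu}+\xi_{i\mu}),\qquad \sigma_i>0 .$$

The noise vectors $\xi_i\in\mathbb R^M$ are independent centered Gaussians with a common positive definite temporal covariance $C$. The signal $z$ is an arbitrary array. Setting $z=0$ gives the first model of [3]. The signal-to-noise ratio is

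$$\mathrm{SNR}=\frac1{N(M-1)}\sum_{i=1}^N\min_{t\in\mathbb R}\,(z_i-t\mathbf 1)^TC^{-1}(z_i-t\mathbf 1).$$

For $C=I$ this is the sample variance of the signal, averaged over neurons.

Neuron $i$ has a sign $s_i=+1$ (E) or $s_i=-1$ (I). A target $y\in\mathbb R^M$ is *storable* if there are weights with $s_iw_i\ge0$ and a bias $b$ such that

$$\sum_i w_ix_{i\mu}+b=y_\mu\qquad\text{for all }\mu .$$

The signal, signs and target are fixed before the noise is drawn. Random choices independent of the noise are covered by conditioning. The weights are chosen after the noise is drawn, as in [3].

Define $\alpha_c(\rho)$ as the supremum of the loads $\alpha=\lim M/N$ at which some sequence of signals with $\mathrm{SNR}\le\rho$ stores some sequence of non-constant targets with probability tending to 1. It does not depend on $C$, $\bar x_i$, $\sigma_i$ or the signs (Methods).

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $H=1-\Phi$. For a standard normal $\zeta$, let

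$$\psi_1(t)=\mathbb E(\zeta+t)_+=\varphi(t)+t\Phi(t),\qquad \psi_2(t)=\mathbb E(\zeta+t)_+^2=\Phi(t)+t\psi_1(t).$$

### An upper bound on the critical capacity

Let

$$\bar\alpha(\rho)=\Phi(t),\qquad\text{where } t\ge0 \text{ solves }\quad t^2+\frac{t\,\varphi(t)}{\Phi(t)}=\rho. \tag{1}$$

Then $\bar\alpha(0)=1/2$ and $\bar\alpha(\rho)\le 1-H(\sqrt\rho)$.

**Theorem 1.** *Suppose that either*

*(a) $\alpha>\bar\alpha(\rho)$, or*

*(b) $\rho<1/16$ and $\alpha>\dfrac12+\dfrac{\rho}{2\pi(1-4\rho)^2}$.*

*Then there are $c>0$ and $N_0$, depending only on $\alpha$ and $\rho$, with the following property. For $N\ge N_0$, $M\ge\alpha N$, every signal with $\mathrm{SNR}\le\rho$ and every non-constant target, the probability that the target is storable is at most $e^{-cN}$.*

Nothing is assumed about the spectrum of the signal, or about how its power is shared among neurons and patterns.

### Balanced groups

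Let $\zeta_1,\dots,\zeta_n$ be independent standard normals, and set

$$\rho_n=\mathbb E\Big(\max_{j\le n}\zeta_j-\zeta_1\Big)^2 .$$

**Theorem 2.** *Fix $n\ge2$ and $\rho>\rho_n$. For $2\le M\le (n-1)\lfloor N/n\rfloor+1$ there is an explicit signal with $\mathrm{SNR}\le\rho$ such that, with probability tending to 1 as $N\to\infty$, all targets are storable simultaneously.*

The construction divides the neurons into groups of size $n$. In each group the signed signals cancel at every time step: $\sum_i s_iz_{i\mu}=0$. At the largest allowed $M$, and after whitening, the signed signals of a group form a regular simplex, and different groups occupy orthogonal subspaces.

### Factorized covariance

The simplest way to add spatial correlations to the model of [3] is to let $z$ be a centered Gaussian array, independent of the noise, with

$$\mathbb E\,z_{i\mu}z_{j\nu}=K_{ij}C_{\mu\nu},\qquad \operatorname{tr}K\le\rho N. \tag{2}$$

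Let

$$\alpha_{\rm f}(\rho)=\Phi(t),\qquad\text{where } t\ge0\text{ solves }\quad t=\rho\,\psi_1(-t). \tag{3}$$

**Theorem 3.** *Assume (2), and let $M/N\to\alpha>0$. If $\alpha>\alpha_{\rm f}(\rho)$, a fixed non-constant target is storable with probability tending to 0. If $\alpha<\alpha_{\rm f}(\rho)$ and $K_{ij}=\rho(\delta_{ij}-s_is_j/N)$, all targets are storable with probability tending to 1. Moreover,*

$$\alpha_{\rm f}(\rho)=\frac12+\frac\rho{2\pi}+O(\rho^2)\quad(\rho\to0),\qquad 1-\alpha_{\rm f}(\rho)\sim\frac{2\log\rho}{\rho}\quad(\rho\to\infty).$$

### The optimal capacity

These three theorems give the main result.

**Corollary 4.** *As $\rho\to0$,*

$$\alpha_c(\rho)=\frac12+\frac{\rho}{2\pi}+O(\rho^2).$$

*For every $\rho\ge0$ we have $1-\alpha_c(\rho)\ge H(\sqrt\rho)$. As $\rho\to\infty$,*

$$1-\alpha_c(\rho)\le\big(e^{\gamma_0+1/2}+o(1)\big)\,H(\sqrt\rho),$$

*where $\gamma_0$ is Euler's constant and $e^{\gamma_0+1/2}<2.94$.*

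Factorized covariances are therefore optimal to first order for weak signals, but far from optimal for strong ones. The table gives rounded values of the SNR at which each formula reaches a given load.

| Load | Necessary, Eq (1) | Balanced groups, $\rho_n$ | Best factorized, Eq (3) |
|---|---|---|---|
| 2/3 | 0.42 | 1.6 | 2.0 |
| 0.9 | 1.9 | 3.5 | 27 |
| 0.99 | 5.5 | 7.5 | 690 |

### Silent synapses

The same bound controls the regime in which errors are unavoidable. Consider the loss

$$\mathcal E=\frac12\sum_\mu\Big(\sum_iw_ix_{i\mu}+b-y_\mu\Big)^2 .$$

**Theorem 5.** *Let $C=I$, $\mathrm{SNR}\le\rho$ and $M/N\to\alpha\in(\bar\alpha(\rho),\infty)$. Let the $y_\mu$ be i.i.d. Gaussians of variance $\sigma_y^2>0$, independent of the inputs. If $p_0$ is the fraction of zero weights in a sign-constrained minimizer of $\mathcal E$, then*

$$\liminf\mathbb E\,p_0\ge1-\bar\alpha(\rho)\ge H(\sqrt\rho),\qquad \liminf\frac{\mathbb E\min\mathcal E}{N}\ge\frac{\sigma_y^2}{2}\big(\alpha-\bar\alpha(\rho)\big).$$

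## Discussion

Correlations can raise the capacity of 0.5 found in [3], and can bring it exponentially close to 1 as the signal-to-noise ratio grows. At any fixed signal-to-noise ratio, however, Dale's law still costs a finite fraction of the capacity. Under the assumptions of Theorem 5, a finite fraction of silent synapses also persists for every correlation structure.

Both constructions cancel the net signed signal, either across the whole population or within each group. This resembles the tracking of excitation by inhibition in balanced networks [13]. Within the factorized ensembles the deficit cannot fall faster than $\log\rho/\rho$. The balanced groups also have equal non-zero singular values, so the weights can compensate for the noise without amplifying it.

Theorem 1 has a geometric reading (Proposition 8). Take any $N$ points in $\mathbb R^d$ with mean squared norm at most $\rho d$, and perturb each by standard Gaussian noise. If $d\ge aN$ with $a>\bar\alpha(\rho)$, then with high probability the origin lies outside their convex hull. At $\rho=0$ this is Wendel's threshold.

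I have not determined $\alpha_c(\rho)$ exactly, nor the constant between 1 and $e^{\gamma_0+1/2}$ at large $\rho$. The proofs need the private noise to be Gaussian, and they do not treat regularized learning.

## Methods

The upper bound begins with Gordon's comparison, which leads to an auxiliary problem with two scalar parameters, as in the analysis of correlated designs in [14]. For an arbitrary signal this problem has no explicit solution. We show that its value is governed by the number of patterns minus the expected number of active weights. We then bound that number one synapse at a time. The second step is similar in spirit to the conditioning argument of Dyer, Frieze and McDiarmid for random linear programs [15].

### Reduction and Gaussian tools

Let $m=M-1$. Choose an $m\times M$ matrix $R$ with $R\mathbf 1=0$ and $RCR^T=I$. Then $|Rz_i|^2$ is the $i$th summand in the definition of the SNR. Let $Z$ and $G$ have columns $s_iRz_i$ and $s_iR\xi_i$, and put $X=Z+G$. The matrix $G$ has independent standard normal entries, and

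$$y\text{ is storable}\iff Ry\in X\mathbb R_+^N,\qquad \mathrm{SNR}=\frac{\|Z\|_F^2}{mN}. \tag{4}$$

Since $R$ is onto, every matrix $Z$ arises from some signal. If $y$ is non-constant and storable, then some non-zero $w\ge0$ is annihilated by the projection of $X$ onto $(Ry)^\perp$, a space of dimension $M-2$.

We use Gordon's inequality in the following form [16, 17]. Let $G$ be a $d\times N$ standard Gaussian matrix, and let $g\in\mathbb R^d$ and $h\in\mathbb R^N$ be independent standard Gaussian vectors. For fixed $Z$, with $w$ and $u$ ranging over compact sets,

$$\mathbb P\Big[\min_w\max_u u^T(Z+G)w<1\Big]\le2\,\mathbb P\Big[\min_w\max_u\big(u^TZw+|w|\,g\cdot u+|u|\,h\cdot w\big)\le1\Big]. \tag{5}$$

By transposition, the same holds with $\min_u\max_w$ on both sides. Convexity is not required.

We also use three standard facts about an $L$-Lipschitz function $F$ of a standard Gaussian vector [18]:

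- $\operatorname{Var}F\le L^2$.
- $\mathbb P[F\le\mathbb EF-\tau]\le e^{-\tau^2/2L^2}$ for $\tau\ge0$.
- If $\mathbb P[F\le0]\ge\Phi(t)$, then $\mathbb P[F>L\tau]\le H(t+\tau)$ for $\tau\ge0$ (isoperimetry).

For a closed convex cone $\mathcal C$ with projection $\Pi$, the statistical dimension is $\delta(\mathcal C)=\mathbb E|\Pi g|^2$. Gaussian integration by parts gives $\delta(\mathcal C)=\mathbb E\operatorname{div}\Pi(g)$ [19]. In computing divergences, we use that two Lipschitz maps which agree on a measurable set have the same derivative almost everywhere on it.

### Rectified Gaussian weights

The function $\psi_1$ is the integral of the log-concave function $\Phi$, so it is log-concave. Hence $\psi_1/\Phi$ is increasing. The left side of (1) equals $t\psi_1(t)/\Phi(t)$, so $\bar\alpha$ is well defined and continuous.

Similarly, $1/\psi_1(-t)$ is increasing and convex, and therefore so is $t/\psi_1(-t)$ for $t\ge0$. Thus $\alpha_{\rm f}$ is well defined, continuous, increasing and concave. In (3) we have $t\le\rho\varphi(0)$, which gives

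$$\alpha_{\rm f}(\rho)\le\frac12+\frac{\rho}{2\pi}. \tag{6}$$

Define

$$\Theta(p)=\begin{cases}\sqrt2\,p,&0\le p\le1/2,\\ \sqrt{\psi_2(\Phi^{-1}(p))},&1/2\le p<1.\end{cases}$$

This function is convex. Indeed, at $p=\Phi(t)$ with $t\ge0$ its derivative is $\psi_1/(\varphi\sqrt{\psi_2})$, which equals $\sqrt2$ at $t=0$. The logarithmic derivative of this expression is $t+\Phi/\psi_1-\psi_1/\psi_2$, which is non-negative because $\psi_1^2\le\Phi\psi_2$. Note also that $\Theta(p)^2/p$ is strictly increasing and equals $1+\rho$ at $p=\bar\alpha(\rho)$.

**Lemma 6.** *Let $F\ge0$ be a continuous function of a standard Gaussian vector, and let $v\ne0$. Suppose that $F(x)>0$ implies $F(x+\tau v)=F(x)+\tau$ for all $\tau\ge-F(x)$. Write $p=\mathbb P[F>0]=\Phi(t)$. Then $p<1$ and*

$$|v|\,\mathbb EF\ge\psi_1(t),\qquad |v|^2\,\mathbb EF^2\ge\Theta(p)^2 .$$

*Proof.* On each line parallel to $v$, the hypothesis forces $|v|F=(\zeta+\beta)_+$. Here $\zeta$ is the Gaussian coordinate along $v/|v|$, and $\beta\in[-\infty,\infty)$ depends only on the line. Therefore $p=\mathbb E\,\Phi(\beta)<1$ and $|v|^k\mathbb EF^k=\mathbb E\,\psi_k(\beta)$ for $k=1,2$.

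The derivative of $\psi_k\circ\Phi^{-1}$ at $\Phi(t)$ is $k\int_0^\infty r^{k-1}e^{tr-r^2/2}\,dr$, which increases with $t$. Jensen's inequality gives $|v|^k\mathbb EF^k\ge\psi_k(t)$. Finally,

$$\Phi(t)=\mathbb E\,\zeta(\zeta+t)_+\le\mathbb E\,\zeta_+(\zeta+t)_+\le\sqrt{\psi_2(t)/2},$$

so $\psi_2(t)\ge\Theta(p)^2$ also when $p<1/2$. ∎

### Spatial covariance: proof of Theorem 3

For $\Sigma\succ0$, write

$$\delta_\Sigma=\delta(\Sigma^{1/2}\mathbb R^N_+)=\mathbb E\max_{w\ge0}\big(2f\cdot w-w^T\Sigma w\big),\qquad f\sim\mathcal N(0,\Sigma).$$

This quantity is unchanged when $\Sigma$ is multiplied by a positive scalar. By the divergence formula, it is the expected support size of the maximizer.

The next lemma bounds it by a sum of single-neuron terms. Related bounds on Gaussian squared distances, for centered convex sets, are obtained in [20] through the convex order. The proof here uses isoperimetry.

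**Lemma 7.** *If $K\succeq0$, then $\delta_{I+K}\le\sum_i\alpha_{\rm f}(K_{ii})$.*

*Proof.* Put $\Sigma=I+K$ and $f=\Sigma^{1/2}g$. For $q\in\mathbb R^N$ define

$$J(q)=\mathbb E\max_{w\ge0}\big(2(f+Kq)\cdot w-w^T\Sigma w\big)-q^TKq .$$

This function depends only on $Kq$. Dropping the constraint gives $J(q)\le N-q^TK\Sigma^{-1}q$, so $J$ attains its maximum.

Let $q$ maximize $J$, let $w$ be the corresponding inner maximizer, and let $S$ be its support. The gradient $2K(\mathbb Ew-q)$ vanishes, so we may replace $q$ by $\mathbb Ew$ without changing $w$. The optimality conditions are

$$w\ge0,\qquad \ell:=\Sigma w-f-Kq\ge0,\qquad \ell_iw_i=0 .$$

They give $\mathbb E\ell=q=\mathbb Ew$. Since $w_S=\Sigma_{SS}^{-1}(f+Kq)_S$, integration by parts gives

$$\delta_\Sigma=J(0)\le J(q)=\mathbb E\,f\cdot w=\mathbb E|S| .$$

Fix $i$ with $\mathbb P[w_i>0]=\Phi(t)>0$, and put $v=\Sigma^{1/2}e_i$. If $w_i>0$ and $\tau\ge-w_i$, then $(w+\tau e_i,\ell)$ satisfies the optimality conditions at $g+\tau v$. Lemma 6 gives $\mathbb Ew_i\ge\psi_1(t)/|v|$.

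Let $\Pi$ be the projection onto $\Sigma^{1/2}\mathbb R^N_+$. Then $\ell_i=-v\cdot(I-\Pi)(g+\Sigma^{-1/2}Kq)$ is $|v|$-Lipschitz in $g$. It vanishes with probability at least $\Phi(t)$. By isoperimetry,

$$\mathbb E\ell_i\le|v|\int_0^\infty H(t+\tau)\,d\tau=|v|\,\psi_1(-t).$$

Since $\mathbb E\ell_i=\mathbb Ew_i$ and $|v|^2=1+K_{ii}$, we obtain $\psi_1(t)\le(1+K_{ii})\psi_1(-t)$. The identity $\psi_1(t)-\psi_1(-t)=t$ turns this into $t\le K_{ii}\psi_1(-t)$, that is, $\Phi(t)\le\alpha_{\rm f}(K_{ii})$. Summing over $i$ completes the proof. ∎

Under (2), the rows of $X$ are independent with covariance $\Sigma=I+K'$, where $K'_{ij}=s_is_jK_{ij}$. Lemma 7 and concavity give $\delta_\Sigma\le N\alpha_{\rm f}(\rho)$.

Now take the matrix $K$ of Theorem 3, with $\rho>0$. Then $\Sigma$ is proportional to $I-\theta\mathbf 1\mathbf 1^T/N$, where $\theta=\rho/(1+\rho)$. Use this normalization, and let $t$ solve (3), so that $\psi_1(t)=t/\theta$. From $\theta(\mathbf 1\cdot w)^2/N\ge2t\,\mathbf 1\cdot w-Nt^2/\theta$ we get

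$$\delta_\Sigma\ge\sum_i\mathbb E(f_i+t)_+^2-\frac{Nt^2}\theta\ge N\psi_2(t)-1-\frac{Nt^2}\theta=N\alpha_{\rm f}(\rho)-1 .$$

The second inequality holds because $\operatorname{Var}f_i=1-\theta/N$, and the derivative of $\mathbb E(\sqrt r\,\zeta+t)_+^2$ in $r$ is at most 1. For $\rho=0$ we simply have $\delta_\Sigma=N/2$.

It remains to recall why $\delta_\Sigma$ is the threshold [8]. Apply (5) with $Z=0$, with $u$ on the unit sphere and $w$ among the unit vectors of $\Sigma^{1/2}\mathbb R^N_+$. In the order $\min_w\max_u$, with $d=M-2$, the comparison value is at least $|g|-|\Pi(-h)|$. In the order $\min_u\max_w$, with $d=M-1$, it equals $|\Pi h|-|g|$ whenever $\Pi h\ne0$. A positive value of $\min_u\max_w u^TXw$ means that $X\mathbb R^N_+$ is the whole space. Since $|g|-\sqrt d$ and $|\Pi h|-\sqrt{\delta_\Sigma}$ are bounded in probability, both assertions follow.

The expansions follow from (3). As $\rho\to0$, we have $t=\rho\varphi(0)+O(\rho^2)$. As $\rho\to\infty$, the relation $\psi_1(-t)\sim H(t)/t$ gives $H(t)\sim t^2/\rho$ and $t^2\sim2\log\rho$. ∎

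### General signals: proof of Theorem 1

**Proposition 8.** *Let $a<1$ satisfy condition (a) or (b) of Theorem 1 in place of $\alpha$. There is $c>0$ such that, for all large $N$, all $d\ge aN$ and all $d\times N$ matrices with $\|Z\|_F^2\le\rho dN$,*

$$\mathbb P\big[(Z+G)w=0\text{ for some non-zero }w\ge0\big]\le e^{-cN}.$$

Theorem 1 follows by the remark after (4). The projection multiplies the SNR by at most $(M-1)/(M-2)$, and both conditions are open in $(\alpha,\rho)$.

To prove the proposition, keep only the $\lceil aN\rceil$ rows of $Z$ of smallest norm. We may thus assume $d=\lceil aN\rceil$, so that $N/2\le d\le N$. Put $B=Z/\sqrt d$ and $K=B^TB$, so that $\operatorname{tr}K\le\rho N$. Define

$$T=\min_{w\ge0,\ |w|\le\sqrt d}\Big(\sqrt d\,|Bw+g|-h\cdot w\Big).$$

Apply (5) with $w\ge0$, $|w|=\sqrt d$ and $|u|=1$, and replace $h$ by $-h$. The probability in the proposition is then at most $2\,\mathbb P[T\le1]$. As $T$ is $\sqrt{2d}$-Lipschitz in $(g,h)$, it suffices to prove that $\mathbb ET\ge c'N$ for some $c'=c'(a,\rho)>0$.

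#### The auxiliary problem

For $\lambda,\nu>0$, let $w$ be the minimizer over $\mathbb R^N_+$ of

$$\frac1{2\nu}|Bw+g|^2+\frac\lambda2|w|^2-h\cdot w .$$

Equivalently, $(w,u)$ is the unique solution of

$$\lambda w=(h-B^Tu)_+,\qquad \nu u=g+Bw. \tag{7}$$

For two data points, the differences between the solutions satisfy

$$\lambda|\Delta w|^2+\nu|\Delta u|^2\le\Delta h\cdot\Delta w+\Delta g\cdot\Delta u .$$

Hence $(w,u)$ is Lipschitz in $(g,h)$ with constant $1/\min(\lambda,\nu)$, and it vanishes at the origin. Let $S$ be the support of $w$, and define

$$W=\mathbb E|w|^2,\quad U=\mathbb E|u|^2,\quad \chi_w=\mathbb E\,h\cdot w,\quad \chi_u=\mathbb E\,g\cdot u,\quad p=\frac{\mathbb E|S|}N .$$

By dominated convergence, $W$ and $U$ are continuous in $(\lambda,\nu)$. By Cauchy–Schwarz, $\chi_w\le\sqrt{NW}$ and $\chi_u\le\sqrt{dU}$.

*Identities.* Multiplying the two equations in (7) by $w$ and $u$, and adding, gives

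$$\lambda W+\nu U=\chi_w+\chi_u. \tag{8}$$

On the support, $w_S=(\lambda\nu I+K_{SS})^{-1}(\nu h-B^Tg)_S$. Integration by parts yields

$$\chi_w=\nu\,\mathbb E\operatorname{tr}(\lambda\nu I+K_{SS})^{-1},\qquad \nu\chi_u=d-\mathbb E\operatorname{tr}\big[K_{SS}(\lambda\nu I+K_{SS})^{-1}\big]. \tag{9}$$

Therefore $\nu\chi_u-\lambda\chi_w=d-Np$. Together with (8), this gives

$$(\lambda+\nu)\chi_u=d-Np+\lambda(\lambda W+\nu U). \tag{10}$$

*The number of active weights.* Suppose that $w_i>0$ and $\tau\ge-w_i$. Then $(w+\tau e_i,u)$ solves (7) for the data $(g-\tau Be_i,\ h+\tau\lambda e_i)$. Lemma 6 applies with $|v|^2=K_{ii}+\lambda^2$ and gives

$$\Theta\big(\mathbb P[w_i>0]\big)\le\sqrt{(K_{ii}+\lambda^2)\,\mathbb Ew_i^2}.$$

Average over $i$, using the convexity of $\Theta$ and Cauchy–Schwarz. The result is

$$\Theta(p)^2\le(\rho+\lambda^2)\,\frac WN. \tag{11}$$

*A lower bound on $T$.* We claim that if $\lambda,\nu\ge\eta$ and $U\le d$, then

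$$\mathbb ET\ge\chi_u-\lambda\sqrt{dW}-\frac{2\sqrt N}\eta. \tag{12}$$

Let $w'$ attain the minimum defining $T$. Comparison with the zero vector shows that $|Bw'+g|\le|g|+|h|$. By (7),

$$|u|\,|Bw'+g|-h\cdot w'\ge g\cdot u-(h-B^Tu)\cdot w'\ge g\cdot u-\lambda\sqrt d\,|w| .$$

Consequently,

$$T\ge g\cdot u-\lambda\sqrt d\,|w|-(|u|-\sqrt d)_+\,(|g|+|h|).$$

Since $\mathbb E|u|\le\sqrt d$, we have $\mathbb E(|u|-\sqrt d)_+^2\le\operatorname{Var}|u|\le\eta^{-2}$. Taking expectations and applying Cauchy–Schwarz proves (12).

#### Choice of parameters in case (a)

Since $a>\bar\alpha(\rho)$ and $\Theta(r)^2/r$ is strictly increasing, there is $\varepsilon\in(0,1/2)$ such that

$$\Theta(r)^2>(1+\rho)(r+2\varepsilon)\qquad\text{for all } r\in[a-\varepsilon,1). \tag{13}$$

Put $\eta=\varepsilon/16$. On the rectangle $[\eta,1]\times[\eta,1/\eta]$, consider the map that sends $(\lambda,\nu)$ to the point of the rectangle nearest to $(\lambda+W-d,\ \nu+U-d)$. By Brouwer's theorem it has a fixed point. At this point:

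- $W<d$ implies $\lambda=\eta$, and $W>d$ implies $\lambda=1$.
- $U<d$ implies $\nu=\eta$, and $U>d$ implies $\nu=1/\eta$.

In particular,

$$\lambda W\ge(\lambda-\eta)d,\qquad \nu U\ge(\nu-\eta)d. \tag{14}$$

*Step 1: $U\le d$.* Otherwise $N<2U$, and (8) gives

$$\nu U\le\sqrt{NW}-\lambda W+\sqrt{dU}\le\frac N{4\lambda}+U\le\Big(\frac1{2\eta}+1\Big)U .$$

This contradicts $\nu=1/\eta$. It follows also that $\chi_u\le d$.

*Step 2: $W\le\max(d,\ Np+\eta d)$.* If $W>d$, then $\lambda=1$. In that case (10), (14) and $\chi_u\le d$ give

$$(1+\nu)d\ge d-Np+W+(\nu-\eta)d,$$

which is $W\le Np+\eta d$.

*Step 3: $d-Np\ge\varepsilon N$ and $W\le d$.* Suppose that $p\ge a-\varepsilon$. For $N\ge1/\varepsilon$, Step 2 gives $W/N\le p+2\varepsilon$. Since $\lambda\le1$, inequality (11) then contradicts (13). Hence $p<a-\varepsilon$, and Step 2 now gives $W\le d$.

*Step 4: conclusion.* If $\nu>\eta$, then $U=d$, and (8) gives $\nu d\le\sqrt{Nd}+d\le3d$. Thus $\lambda+\nu\le4$ in all cases. By (10), (14) and Step 3,

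$$\chi_u\ge\frac{\varepsilon N}4+\lambda d-2\eta d\ge\lambda\sqrt{dW}+\frac{\varepsilon N}8 .$$

Inequality (12) gives $\mathbb ET\ge\varepsilon N/16$ for large $N$.

#### Choice of parameters in case (b)

Take $\nu=\lambda$. At $\lambda=\lambda_0:=1-4\rho\ge3/4$, Eq (9) gives

$$\lambda_0\chi_u\ge d-\frac{\rho N}{\lambda_0^2}\ge(1-4\rho)\,d .$$

Thus $\chi_u\ge d$, and so $U\ge d$. At $\lambda=2$, Eq (8) and Cauchy–Schwarz give $W+U\le(N+d)/4<d$. By continuity, $U=d$ for some $\lambda\in[\lambda_0,2]$.

For this $\lambda$, the vector $w$ maximizes $2f\cdot w-w^T\Sigma w$ over $\mathbb R^N_+$, where $\Sigma=\lambda^2I+K$ and $f=\lambda h-B^Tg\sim\mathcal N(0,\Sigma)$. By Lemma 7 and (6),

$$p=\frac{\delta_{I+K/\lambda^2}}N\le\frac12+\frac{\rho}{2\pi\lambda_0^2}.$$

Hence $d-Np\ge\varepsilon N$ for some $\varepsilon=\varepsilon(a,\rho)>0$. By (10),

$$\chi_u=\frac{d-Np}{2\lambda}+\frac\lambda2(W+d)\ge\frac{\varepsilon N}4+\lambda\sqrt{dW}.$$

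Inequality (12), with $\eta=3/4$, completes the proof of Proposition 8. ∎

### Balanced groups: proofs of Theorem 2 and Corollary 4

We may assume that $N=nk$, by giving any remaining neurons zero signal and zero weight. Divide the neurons into $k$ groups of size $n$, and put $d=(n-1)k$. Let $Q$ be a $d\times N$ matrix with orthonormal rows whose kernel consists of the vectors that are constant on each group. Set

$$Z=\sqrt{\rho N}\,Q .$$

Every row of $Z$ has squared norm $\rho N$. Deleting rows therefore preserves the SNR, and it also preserves the property that $X\mathbb R^N_+$ is the whole space. So it suffices to treat $M-1=d$.

Apply (5) in the order $\min_u\max_w$, with $|u|=1$, $w\ge0$ and $|w|=\sqrt{\rho N}$. The comparison value is

$$\min_u\max_w\Big(\sqrt{\rho N}\;u\cdot(Qw+g)+h\cdot w\Big). \tag{15}$$

Write $g=Q\zeta$, with $\zeta$ a standard Gaussian vector in $\mathbb R^N$ independent of $h$. Define

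$$w_i^0=\max_{j\text{ in the group of }i}\zeta_j-\zeta_i .$$

Then $w^0\ge0$ and $Qw^0=-g$. By the law of large numbers, $|w^0|^2/N\to\rho_n<\rho$ in probability.

Let $v$ be the indicator vector of the union of the groups on which $h$ has positive sum. Then $Qv=0$, and $h\cdot v/k\to\sqrt{n/2\pi}$ in probability. With probability tending to 1, there is $\tau>0$ such that $w=w^0+\tau v$ has norm $\sqrt{\rho N}$. The triangle inequality gives $\tau\ge\sqrt\rho-\sqrt{\rho_n}-o(1)$.

For this $w$, the first term of (15) vanishes for every $u$. By independence, $h\cdot w^0$ is of order $\sqrt N$, so $h\cdot w\to+\infty$ in probability.

By (5), with probability tending to 1, every unit vector $u$ satisfies $u^TXw>0$ for some $w\ge0$. The cone $X\mathbb R^N_+$ is then all of $\mathbb R^d$. By (4), this proves Theorem 2. ∎

We turn to Corollary 4. The bound $1-\alpha_c(\rho)\ge H(\sqrt\rho)$ is Theorem 1(a).

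Under (2), the SNR has mean $\operatorname{tr}K/N$ and variance at most $2\rho^2/(M-1)$. Apply Theorem 3 with a slightly smaller value of $\rho$, and fix a suitable realization of the signal. This shows that $\alpha_c\ge\alpha_{\rm f}$. Together with Theorem 1(b), it gives the expansion at $\rho=0$.

For large $\rho$, define $t_n$ by $H(t_n)=1/n$, and let $\zeta_*=\max_{j\le n}\zeta_j$. The variable $t_n(\zeta_*-t_n)$ converges to the Gumbel law, whose mean is $\gamma_0$, and its moments converge [21]. Since $\mathbb E\,\zeta_*\zeta_1=1/n$,

$$\rho_n=\mathbb E\zeta_*^2+1-\frac2n=t_n^2+1+2\gamma_0+o(1).$$

Take the largest $n$ with $\rho_n<\rho$. As $t_{n+1}^2-t_n^2\to0$, we have $t_n^2=\rho-1-2\gamma_0+o(1)$. Theorem 2 and $H(t)\sim\varphi(t)/t$ give

$$1-\alpha_c(\rho)\le H(t_n)=\big(e^{\gamma_0+1/2}+o(1)\big)H(\sqrt\rho).\qquad∎$$

### Silent synapses: proof of Theorem 5

Let $\mathcal C=X\mathbb R^N_+\subset\mathbb R^m$. We first bound its statistical dimension. Fix $a$ with $\bar\alpha(\rho)<a<\min(\alpha,1)$, and put $d=\lceil aN\rceil$. Let $P$ be an independent, uniformly random $d\times m$ matrix with orthonormal rows.

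For a unit vector $v$, the variable $|Pv|^2$ has a beta law with mean $d/m$ and variance at most $1/m$. Hence $\|PZ\|_F^2$ has mean at most $\rho dN$ and standard deviation at most $\rho N\sqrt m$. Apply Proposition 8 to $PZ+PG$, conditionally on $P$ and with a slightly larger $\rho$. It shows that $\ker P\cap\mathcal C=\{0\}$ with probability tending to 1.

By the approximate kinematic formula [8, Theorem I], a convex cone with $\delta(\mathcal C)\ge d+5\sqrt m$ meets $\ker P$ non-trivially with probability at least $1/2$. Therefore $\mathbb P[\delta(\mathcal C)\ge d+5\sqrt m]\to0$. Letting $a$ decrease to $\bar\alpha(\rho)$ gives

$$\limsup\frac{\mathbb E\,\delta(\mathcal C)}N\le\bar\alpha(\rho). \tag{16}$$

Since $C=I$, the rows of $R$ are orthonormal and $\zeta=Ry/\sigma_y$ is a standard Gaussian vector. Thus $\min\mathcal E=\frac12\sigma_y^2\operatorname{dist}(\zeta,\mathcal C)^2$. Its expectation is $\frac12\sigma_y^2\big(m-\mathbb E\,\delta(\mathcal C)\big)$, and (16) gives the bound on the loss.

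By Theorem 1, $\zeta\notin\mathcal C$ with probability tending to 1. On this event, every column of $X$ with a non-zero weight is orthogonal to the non-zero residual $\zeta-\Pi\zeta$. The columns are almost surely in general position, so those orthogonal to the residual are linearly independent. The minimizer is therefore unique, and its support size equals $\operatorname{div}\Pi(\zeta)$ almost everywhere on this event. Since $\operatorname{div}\Pi\ge0$, the expected support size is at most $\mathbb E\,\delta(\mathcal C)+o(N)$. The bound on $p_0$ follows from (16). ∎
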